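\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amssymb,mathtools,hyperref}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\CA}{\mathcal{A}}
\newcommand{\ve}[1]{\mathbf{#1}}
\newcommand{\del}{\backslash}
\DeclareMathOperator{\fr}{frac}
\DeclareMathOperator{\fw}{fw}
\DeclareMathOperator{\bw}{bw}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title{A Grid Theorem and a Dichotomy for MILPs\\ on Minor-Closed Classes with Small Subdeterminants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Mixed integer linear programs (MILPs) with integral data are easy if the constraint matrix is totally unimodular, or if it has small entries and small treedepth. In both cases the vertices have small denominators. Bounded subdeterminants also give small denominators, and we ask when they give tractability.

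We answer this for every class of matrices that has bounded subdeterminants and is closed under minors, that is, under fixing and eliminating variables. For integral data and an arbitrary choice of integer variables, MILP on such a class is strongly {\sf NP}-hard if the class contains arbitrarily large \emph{fractional grids}, and polynomial otherwise. A fractional grid is the incidence matrix of a planar grid with a single column multiplied by a non-integer.

The main step is a grid theorem. If the subdeterminants are bounded and large fractional grids are excluded, then the variables that can be fractional at a vertex are separated from each other by a tree of low-rank cuts. All other variables can be left to linear programming. We also show that MILP is {\sf W}[1]-hard parameterized by the width of this tree.
\end{abstract}

\section{Introduction}
Much of the theory of integer programming is a search for constraint matrices that make the problem easy. We consider the mixed problem
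\begin{equation}\label{MILP}
\min\{\ve{c}\ve{x} \mid A\ve{x}=\ve{b},\ \ve{l}\le\ve{x}\le\ve{u},\ x_j\in\Z \text{ for } j\in I\}, \tag{MILP}
\end{equation}
where $A\in\Q^{m\times n}$ and $I\subseteq[n]$ is arbitrary. Throughout, the data are \emph{integral}: $\ve{l},\ve{u},\ve{c}\in\Z^n$, and $\ve{b}$ is an integer combination of the columns of $A$. If $A=(T~\mathrm{Id})$ comes from an integer system $T\ve{x}\le\ve{b}$ by adding slacks, this allows every integer $\ve{b}$.

Brand, Kouteck\'y and Ordyniak~\cite{BKO} asked whether tractability carries over from pure integer programs (ILPs) to MILPs. For small entries and small primal or dual treedepth they proved that it does, by bounding the denominators of vertices and scaling the continuous variables to integers.

The other standard source of small denominators is a bound on subdeterminants. Remove the redundant rows of $A$, scale its maximal subdeterminants to coprime integers, and let $\Delta(A)$ be the largest absolute value among them. For $A=(T~\mathrm{Id})$, this is the largest absolute subdeterminant of $T$. ILP is polynomial for $\Delta(A)\le2$~\cite{AWZ}, and is conjectured to be polynomial for every fixed bound. The scaling argument does not lift such results, because scaling many columns makes $\Delta$ exponential. So which matrices with small subdeterminants make MILP tractable?

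We identify matrices that have the same kernel, up to permuting and negating coordinates. A \emph{minor} of $A$ is obtained by \emph{deleting} columns and \emph{contracting} columns, where contracting $j$ means eliminating $x_j$ from the equations. Both operations are available inside a MILP: we can fix a variable to zero, or make it continuous with zero cost and loose bounds. A \emph{fractional grid of order $h$} is the incidence matrix of an oriented $h\times h$ grid in which the column of one corner edge is multiplied by a positive rational $\alpha\notin\Z$. Our main result says that these matrices are the only cause of hardness.

\begin{theorem}\label{thm:main}
Let $\CA$ be a minor-closed class of matrices on which $\Delta$ is bounded. If $\CA$ contains fractional grids of every order, then feasibility of~\eqref{MILP} with $A\in\CA$ and integral data is strongly {\sf NP}-hard. Otherwise,~\eqref{MILP} with $A\in\CA$ and integral data is solvable in polynomial time.
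\end{theorem}

Taking $I=[n]$, the conjecture on ILP holds for every class on the tractable side. On the other side, the theorem makes no claim about pure ILP.

The proof rests on a width parameter that only sees the variables that can be fractional. A \emph{circuit vector} is a non-zero $\ve{g}\in\ker A$ of minimal support. If $e\neq f$ lie in its support, then $|g_f/g_e|$ is a \emph{ratio from $e$ to $f$}. The \emph{fractionality} $\fr(A)$ is the largest denominator of a ratio, or $1$ if there is no ratio. A column $f$ is \emph{exposed} if some ratio to $f$ is not an integer. Only exposed variables can be fractional at a vertex.

For a subset $X$ of the column set $E$, let $\lambda(X)=\dim(\spn X\cap\spn(E\setminus X))$. A \emph{decomposition} is a rooted binary tree of subsets of $E$ with root $E$, in which each inner node is the disjoint union of its children. Its \emph{width} is the largest value of $\lambda$ on a node. The \emph{branch-width} $\bw(A)$ is the least width of a decomposition with at most one column per leaf. The \emph{fractional width} $\fw(A)$ is the least width of a decomposition with at most one \emph{exposed} column per leaf. Thus $\fw(A)\le\bw(A)$, and totally unimodular matrices have fractional width $0$.

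\begin{theorem}\label{thm:alg}
Given an integer $\varphi\ge\fr(A)$, an instance of~\eqref{MILP} with integral data and encoding length $L$ is solvable in time $(n\cdot\varphi!)^{\Oh(\fw(A)+1)}\poly(L)$.
\end{theorem}

\begin{theorem}\label{thm:grid}
For all $\Delta$ and $h$ there is $w$ such that every matrix $A$ with $\Delta(A)\le\Delta$ and $\fw(A)>w$ has a fractional grid of order $h$ as a minor. Conversely, a fractional grid minor of sufficiently large order forces arbitrarily large fractional width.
\end{theorem}

The difficult case of Theorem~\ref{thm:grid} concerns matrices that are not \emph{regular}, that is, that cannot be made totally unimodular by row operations and column scaling. Large branch-width gives a grid minor, and non-regularity gives a small minor with a fractional ratio. But the two minors may use the same columns in incompatible ways, and we need both at once. Using Seymour's decomposition of regular matroids, we show:

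\begin{theorem}\label{thm:nonreg}
For all $\varphi$ and $h$ there is $w$ such that every non-regular matrix $A$ with a $3$-connected column matroid, $\fr(A)\le\varphi$ and $\bw(A)>w$ has a fractional grid of order $h$ as a minor.
\end{theorem}

The hardness half of Theorem~\ref{thm:main} is a short reduction, which also limits how far Theorem~\ref{thm:alg} can be improved. An \emph{$\alpha$-network} is the incidence matrix of a digraph with one column multiplied by $\alpha$.

\begin{lemma}\label{lem:hard}
Fix a positive rational $\alpha\notin\Z$. Feasibility of~\eqref{MILP} with integral data is strongly {\sf NP}-hard on planar $\alpha$-networks. On general $\alpha$-networks, it is {\sf W}[1]-hard parameterized by $\bw(A)$, and hence by $\fw(A)$.
\end{lemma}

For $\alpha=1/2$ these matrices have $\Delta(A)\le2$, so both sides of the dichotomy occur for every bound $\Delta\ge2$.

\subsection*{Related Work}
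The closest hardness result is due to Conforti, Di Summa, Eisenbrand and Wolsey~\cite{CDEW}, who showed that mixed-integer flows with half-integral demands are {\sf NP}-hard. Lemma~\ref{lem:hard} is a planar version with a single source of fractionality. Fractional data also make block-structured MILPs hard~\cite{BKLO}. Artmann et al.~\cite{AEGOVW} treat MILPs with bounded subdeterminants and few rows. For pure ILP, the conjecture is known for two non-zeros per row or column~\cite{FJWY} and for nearly cographic matrices~\cite{Aprile}. McFarland~\cite{McF} studies width parameters and minor-closed classes for ILP with graphic matrices, and Shi~\cite{Shi} studies ILP with few disjoint imbalanced circuits. Ratios are the subject of the theory of circuit imbalances~\cite{ENV}.

The closest analogue of Theorem~\ref{thm:grid} is a theorem of Gollin and Wiederrecht~\cite{GW}. It says that a grid with one parity-breaking edge is the obstruction to decomposing a graph into bipartite pieces and pieces of small treewidth. Our proof uses the grid theorem of Geelen, Gerards and Whittle~\cite{GGW} and the notion of fragility~\cite{MWZ}; minimally non-regular matroids of a related kind were studied by Truemper~\cite{Tru}. The counting in Lemma~\ref{lem:clean} follows the rooted $K_{2,t}$ argument of Aprile et al.~\cite{Aprile}. The dynamic program follows Cunningham and Geelen~\cite{CG}, and leaving whole parts of an instance to linear programming is also the idea behind torso-width~\cite{GOR}.

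\section{Preliminaries}
Vectors are in boldface and $[n]=\{1,\dots,n\}$. We follow Oxley~\cite{Oxley} for matroids, and apply matroid terms to a matrix through its column matroid.

\subsection{Ratios and Scales}
A \emph{cocircuit vector} is a non-zero vector of minimal support in the row space. Every circuit or cocircuit vector of a minor is the restriction of one of $A$. A number $\rho$ is a ratio from $e$ to $f$ if and only if, in some minor on $\{e,f\}$, the two columns are non-zero and column $e$ is $\pm\rho$ times column $f$. In particular, a cocircuit vector $\ve{y}$ with $y_e,y_f\ne0$ gives the ratio $|y_e/y_f|$.

The inverse of a ratio is a ratio, so there are at most $\fr(A)^2$ distinct ratios. Up to sign, they are the non-zero entries in the non-basic columns of the tableaux $A_B^{-1}A$. Cramer's rule gives $\fr(A)\le\Delta(A)$. Neither parameter grows under taking minors: the maximal subdeterminants of a minor are, up to a common factor, among those of $A$. A non-zero subdeterminant of a tableau is a product of pivots, hence of ratios. So reducing a tableau modulo a prime $p>\fr(A)$ preserves its matroid.

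A rational matrix is regular if and only if it has no minor whose matroid is the four-point line $U_{2,4}$. After row operations it then equals $T\diag(\sigma)$, where $T$ is totally unimodular and $\sigma>0$. If the matroid is that of a graph, $T$ can be taken to be an incidence matrix of this graph~\cite[Section 6.6]{Oxley}. We call $\sigma_e$ the \emph{scale} of $e$. Minors inherit the scales. In a connected regular matrix, the only ratio from $e$ to $f$ is $\sigma_e/\sigma_f$.

\subsection{Connectivity and Minors}
With $r$ and $r^*$ the rank and corank, we have
\[\lambda(X)=r(X)+r(E\setminus X)-r(E)=r(X)+r^*(X)-|X|.\]
This function is symmetric, submodular, invariant under duality, and does not grow under taking minors. A \emph{$k$-separation} is a partition $(X,Y)$ of $E$ with $\lambda(X)<k\le|X|,|Y|$. A matroid is \emph{$3$-connected} if it has no $1$- or $2$-separation. It is \emph{internally $4$-connected} if, in addition, every $3$-separation has a side of size $3$.

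Every connected matroid is a tree of $2$-sums of $3$-connected \emph{parts}. Each part is isomorphic to a minor, and each $3$-connected minor with at least four elements is isomorphic to a minor of a part. An \emph{$H$-minor} is a minor isomorphic to $H$. We use the following results.

\begin{proposition}\label{prop:tools}\leavevmode
\begin{enumerate}
\item[(a)] \cite{GGW} For every finite field and every $k$, each matroid of sufficiently large branch-width that is representable over this field has the cycle matroid of the $k\times k$ grid as a minor.
\item[(b)] Let $N$ be a minor of $M$ with at least four elements, and let $e\in E(M)\setminus E(N)$. If $M$ and $N$ are connected, some connected minor of $M$ on $E(N)\cup\{e\}$ has $N$ as a minor~\cite[Section 4.3]{Oxley}. If both are $3$-connected, some $3$-connected minor of $M$ with at most $|E(N)|+4$ elements contains $e$ and has $N$ as a minor~\cite{BC}.
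\item[(c)] Let $M$ have a $U_{2,4}$-minor. If $M$ is connected, every element lies in such a minor~\cite{Bixby}. If $M$ is $3$-connected, every pair of elements does~\cite{Sey81}, and unless $M\cong U_{2,4}$, every element is avoided by such a minor~\cite{Ox87}.
\item[(d)] \cite{Sey80} A $3$-connected regular matroid with more than ten elements is graphic, is cographic, or has an $R_{12}$-minor. In the last case, it has a $3$-separation that separates the two halves of this minor.
\end{enumerate}
\end{proposition}

Here $R_{12}$ is the $3$-sum of $M(K_5\del e)$ and $M^*(K_{3,3})$ along the separating triangle of $K_5\del e$. Its \emph{halves} are the two sets of six elements that come from the summands. It is self-dual, and the duality exchanges the halves.

\section{Fractional Width of Matrices without Large Fractional Grids}

\subsection{Minimal Non-regular Extensions}
We first show that a minimal non-regular matroid around a planar minor differs from that minor only by a perturbation of bounded rank.

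\begin{lemma}\label{lem:extras}
Let $H$ be an internally $4$-connected matroid with more than ten elements that is graphic and cographic. Let $M$ be representable over $\Q$, and minor-minimal subject to being $3$-connected, being non-regular and having an $H$-minor. Then $M$ has an $H$-minor whose ground set $U$ satisfies $\lambda_M(U)\le11$.
\end{lemma}
\begin{proof}
The statement is invariant under dualizing both $M$ and $H$. Call an element \emph{flexible} if both its deletion and its contraction leave an $H$-minor.

\smallskip\noindent\emph{Case 1: $M$ has a flexible element $e$.}
By Proposition~\ref{prop:tools}(c) and duality, we may assume that $M/e$ is non-regular. It is connected. One of its parts has an $H$-minor, and this part is regular by minimality. Hence $M/e$ is a $2$-sum along a partition $(Q_0,P)$, where the summand on the side of $Q_0$ is non-regular and the other summand has an $H$-minor. Put $Q=Q_0\cup\{e\}$. Then $|Q|\ge4$ and $\lambda_M(Q)=2$, and $M$ has an $H$-minor on a set $U$ with $|U\cap Q|\le1$.

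Apply Proposition~\ref{prop:tools}(b) at most twice. This gives a $3$-connected minor $M'$ of $M$ that has this $H$-minor, contains two elements of $Q$, and has at most $8$ elements outside $U$. Among the deletions and contractions leading from $M$ to $M'$, perform only those in $P$. Call the result $M_1$, with ground set $Q\cup P_1$. It lies between $M$ and $M'$, so $\lambda_{M_1}(Q)=2$.

Thus neither the rank nor the corank of $Q$ has dropped, which means that $M_1\del P_1=M\del P$ and $M_1/P_1=M/P$. These two matroids determine the summand on the side of $Q_0$. So $M_1/e$ has the same summand, and $M_1$ is non-regular. They also determine $\lambda$ on subsets of $Q$. As $M$ and $M'$ are $3$-connected,
\begin{equation}\label{eq:sides}
\lambda_{M_1}(X)\ge\min\{|X|,2\}\qquad\text{whenever } X\subseteq Q \text{ or } X\subseteq P_1 .
\end{equation}
Let $(X,Y)$ be a partition of $E(M_1)$ with $\lambda(Y)\le1$, named so that $|Y\cap P_1|\ge2$. Submodularity and~\eqref{eq:sides} give
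\[\lambda(X\cap Q)=\lambda(Y\cup P_1)\le\lambda(Y)+\lambda(P_1)-\lambda(Y\cap P_1)\le\lambda(Y),\]
so $|X\cap Q|\le\lambda(Y)$. Then $|Y\cap Q|\ge2$, and symmetrically $|X\cap P_1|\le\lambda(Y)$. Hence $M_1$ is $3$-connected up to series and parallel pairs. Reducing these pairs keeps both the $H$-minor and non-regularity, so minimality gives $P_1=P$. Therefore
\[\lambda_M(U)\le\lambda_M(P)+|P\setminus U|+|U\setminus P|\le2+8+1 .\]

\smallskip\noindent\emph{Case 2: $M$ has no flexible element.}
Then no minor of $M$ has one. In Steps 1 and 2, let $R$ be a proper minor of $M$ with an $H$-minor.

\smallskip\noindent\emph{Step 1: $R$ arises from a $3$-connected regular matroid by replacing elements with series or parallel classes.}
The matroid $R$ is connected, since any element outside the component containing the $H$-minor would be flexible. Suppose that $R$ is a $2$-sum of $R_1$ and $R_2$ with basepoint $t$, where $R_1$ has an $H$-minor. If an element $x\neq t$ of $R_2$ is neither in series nor in parallel with $t$, then $t$ is neither a loop nor a coloop of $R_2\del x$ or $R_2/x$. Such an $x$ is flexible. Hence $R_2$ is a single series class or a single parallel class. The part of $R$ with the $H$-minor is regular by minimality.

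\smallskip\noindent\emph{Step 2: $R$ is graphic or cographic.}
By Step 1 we may assume that $R$ is $3$-connected. If the claim fails, Proposition~\ref{prop:tools}(d) gives a $3$-separation $(X,Y)$ with one half of an $R_{12}$-minor on each side. As $H$ is internally $4$-connected, we may assume that an $H$-minor meets $X$ in a set $X_H$ of size at most $3$. By duality, we may assume that the half in $X$ comes from $K_5\del e$.

Represent $R$ over $\mathrm{GF}(2)$, and let $\ell=\spn X\cap\spn Y$, a space of dimension $2$. Let $R_{\rm tri}$ arise from $R$ by replacing $X$ with the three non-zero vectors of $\ell$. Let $R_{\rm star}$ arise by replacing $X$ with three vectors outside $\spn Y$ whose pairwise sums are those three vectors.

One of $R_{\rm tri}$ and $R_{\rm star}$ has an $H$-minor. To see this, let $R'$ be obtained by performing only those operations of the $H$-minor that lie in $X$. Since $H$ is $3$-connected, $X_H$ contains no circuit or cocircuit of $R'$ of size at most $2$. If $X_H$ contains no cocircuit at all, it is spanned by $Y$. It then consists of distinct non-zero vectors in the image of $\ell$, so $R'$ is a minor of $R_{\rm tri}$. Otherwise $X_H$ is a cocircuit of size $3$, with $\lambda_{R'}(X_H)\ge\lambda_H(X_H)=2$. Then $\ell$ is intact and $X_H$ is independent, spans $\ell$, and avoids $\ell$. So $R'\cong R_{\rm star}$.

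The $R_{12}$-minor still has $\lambda=2$ between its halves, so its contractions leave $\ell$ intact. Performing only its operations in $X$ therefore replaces $X$ by a $K_{2,3}$, that is, by two three-edge stars on the triangle $\ell$. Let $x$ be an edge of the first star. After deleting or contracting $x$, the first star can still be reduced to one side of the triangle. The second star can be kept, or contracted to the other two sides. Hence both $R\del x$ and $R/x$ have $R_{\rm tri}$ and $R_{\rm star}$ as minors. So $x$ is flexible, a contradiction.

\smallskip\noindent\emph{Step 3: $M$ has at most $8$ elements outside an $H$-minor.}
Write this minor as $M/C\del D$. For $J\subseteq C\cup D$, let $M-J$ result from contracting $J\cap C$ and deleting $J\cap D$. Suppose that $|C\cup D|\ge9$. By Step 2 and duality, we may assume that there is a set $J=\{z_1,z_2,z_3\}$, contained in $C$ or in $D$, such that each $M-z_i$ is graphic. Put $M_0=M-J$ and $M_i=M-(J\setminus\{z_i\})$. We construct one graph $G$ such that $G-(J\setminus\{z_i\})$ represents $M_i$ for all three $i$.

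Let $J\subseteq C$. Contraction creates no series pairs. By Step 1 and Whitney's theorem, each $M_i$ is represented by a unique graph $G_i$ without isolated vertices. For $i\ge1$, the graph $G_i$ arises from $G_0$ by splitting a vertex according to a bipartition of its edges. Any two of these splits occur together in a graph of some $M-z_k$. So two splits at the same vertex do not cross. Pairwise non-crossing bipartitions are displayed by a tree, and expanding the split vertices into these trees gives $G$.

Let $J\subseteq D$. Deletion creates no parallel pairs. By Step 1 and Whitney's theorem, each $M_i$ is represented by a subdivision $G_i$ of a simple $3$-connected graph, which is unique up to reordering the edges on its subdivision paths. Fix a direction on each subdivision path of $G_0$. An end of $z_i$ in $G_i$ is a branch vertex of $G_0$, or lies inside one of these paths. In the latter case, record the set of edges that precede it on the path. This does not depend on the choice of $G_i$, because the ends of $z_i$ are branch vertices of $G_i$. Any two elements of $J$ occur together in a graph of some $M-z_k$, so the sets recorded on a path are pairwise nested. Order each path so that they are initial segments, and add $z_1,z_2,z_3$. This gives $G$.

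Now take a rational representation of $M$. If $J\subseteq D$, scale the columns outside $J$ so that the kernel for $M_0$ is the cycle space of an orientation of $G\del J$. The kernel for $M_i$ is a column scaling of the cycle space of $G\del(J\setminus\{z_i\})$. Since $M_0$ is connected, this scaling is constant outside $z_i$. After scaling each $z_i$, the kernel for $M$ therefore contains all three cycle spaces. Their sum is the cycle space of $G$, and comparing dimensions shows that it is the whole kernel. If $J\subseteq C$, the same argument applies to row spaces and cut spaces. In both cases $M$ is graphic, a contradiction.

Hence $\lambda_M(U)\le|C\cup D|\le8$. \qed
\end{proof}

\subsection{Clean Pieces}
Next, we choose a planar graph in which a perturbation of bounded rank must leave some large piece untouched.

The graph $H(s,k)$, for $s\ge3$, is built as follows. Draw $K_{2,s}$ with poles $p,q$ and vertices $a_1,\dots,a_s$, so that its faces are the $4$-cycles $p\,a_i\,q\,a_{i+1}$, with indices modulo $s$. In each face draw a new $4$-cycle, the \emph{rim}, and join it to the boundary of the face as in an antiprism. Inside the rim draw a $(4k+1)\times(4k+1)$ grid with parallel diagonals in all cells. Join each rim vertex to all vertices on one side of this grid. The $i$-th \emph{piece} $F_i$ consists of the $i$-th rim and everything inside it.

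The neighbours of every vertex form an induced cycle. So $H(s,k)$ is a $4$-connected plane triangulation, and its cycle matroid, which we also denote by $H(s,k)$, is internally $4$-connected.

Let $A$ have an $H(s,k)$-minor. We call a piece $F$ \emph{clean} if some matrix with the same kernel as $A$ has a row for each vertex of $F$, such that:
\begin{itemize}
\item each column in $F$ is a scaled incidence vector on these rows, and is zero elsewhere;
\item the rows of the vertices inside the rim are zero outside $F$.
\end{itemize}
Thus a clean piece is an ordinary network, attached to the rest of $A$ at four vertices.

\begin{lemma}\label{lem:clean}
Let $\fr(A)\le\varphi$ and $s=22\varphi^4+5$. If $A$ has an $H(s,k)$-minor on a set $U$ with $\lambda(U)\le11$, then at least five of its pieces are clean.
\end{lemma}
\begin{proof}
Write the minor as $A/C\del D$ with $C$ independent and $D$ coindependent, and let $\partial$ be the incidence matrix of $H(s,k)$. With the columns ordered as $U,D,C$, we may assume that
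\[A=\begin{pmatrix}\partial\diag(\sigma)&\ \Phi\ &0\\ \Gamma\diag(\sigma)&\ast&\mathrm{Id}\end{pmatrix}.\]
A column $d$ of $\Phi$ is a function on vertices, and a row $\gamma$ of $\Gamma$ is a linear form on flows. By the rank formula, $\lambda(U)$ is the rank of $\Phi$ plus the rank of $\Gamma$ on $\ker\partial$.

Fix $d$. Let $S$ be a vertex set such that both $S$ and its complement are non-empty and connected. The rows in $S$ sum to a cocircuit vector of the matrix $(\partial\diag(\sigma)~d)$. So $|d(S)|/\sigma_u$ is zero or a ratio, for any edge $u$ of the cut. There are at most $\varphi^2$ scales, so $d(S)$ takes at most $2\varphi^4+1$ values.

The graph induced by $V(F_i)\cup\{p,q\}$ is $2$-connected once the edge $pq$ is added. An $st$-numbering therefore orders $V(F_i)$ so that every initial segment is connected together with $p$, and every final segment is connected together with $q$. We may let $S$ consist of $p$, all $a_i$, and an arbitrary initial segment in each piece. If $d$ is non-zero somewhere on each of $j$ pieces, these independent choices give at least $j+1$ values of $d(S)$. Hence $j\le2\varphi^4$.

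Now fix $\gamma$. A cycle of $H(s,k)$ gives a circuit vector of $A$ with entries $\pm1/\sigma_u$ on the cycle. Up to sign, its entry on the element of $C$ in row $\gamma$ is the $\gamma$-value of the cycle. So $\gamma$ takes at most $2\varphi^4+1$ values on cycles.

We obtain a cycle by choosing, independently for each $i$, a path from $a_i$ to $a_{i+1}$ with interior in $F_i$. In a $2$-connected graph, the cycles through a given edge span the cycle space. Apply this to the graph induced by $V(F_i)\cup\{a_i,a_{i+1}\}$ with a new edge $a_ia_{i+1}$. It shows that if $\gamma$ is non-zero on a cycle of $F_i$, then two of the paths through $F_i$ have different values. As before, this happens for at most $2\varphi^4$ pieces.

It suffices to consider a basis of the columns of $\Phi$ and a basis of the rows of $\Gamma$ on $\ker\partial$. These have at most $11$ members in total. So there are five pieces $F$ such that every $d$ vanishes on $V(F)$ and every $\gamma$ vanishes on the cycles of $F$. On such a piece, each $\gamma$ is a potential difference, and subtracting vertex rows makes it zero. Hence $F$ is clean. \qed
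\end{proof}

A clean piece $F$ gives two minors of $A$. Contract the middle row and the middle column of its grid to a hub. Keep the rim and one edge from the hub to each rim vertex, so that they form a wheel. One quadrant of the grid lies inside a triangle $\{f_1,f_2,f_3\}$ of this wheel. Three corners of this quadrant contain disjoint $k\times k$ grids, where the $i$-th has two adjacent sides joined to the two ends of $f_i$. Let $N_i$ consist of this grid and these joining edges.

Let $A^+$ be the minor in which $F$ is reduced to the wheel and $N_1,N_2,N_3$. Let $A^\circ$ be the minor in which $F$ is reduced to the wheel alone. In $A^+$, the network $N_i$ meets the span of the other columns only in the line spanned by $f_i$.

\begin{lemma}\label{lem:wheel}
Every minor of $A$ that contains no column of $F$ is a minor of $A^\circ$. If $A$ is connected or $3$-connected, then so is $A^\circ$.
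\end{lemma}
\begin{proof}
Removing all of $F$, by deletions and contractions, only identifies those rim vertices that are joined by contracted edges. By planarity, the resulting partition of the rim is non-crossing. Every such partition can be produced in the wheel, which proves the first claim.

In particular, deleting or contracting all of $F$ has the same effect as deleting or contracting the wheel. So $A$ and $A^\circ$ have the same $\lambda$ on subsets of $E\setminus F$.

Replacing $F$ by the wheel turns $H(s,k)$ into a $3$-connected graph $H^\circ$, which is a minor of $A^\circ$. A $1$-separation of $A^\circ$ has a side that avoids $H^\circ$, and hence gives a $1$-separation of $A$.

Finally, let $A$ be $3$-connected. A $2$-separation of $A^\circ$ has a side $X$ with at most one edge of $H^\circ$. This side contains a wheel edge $u$, since otherwise it gives a $2$-separation of $A$. The other wheel edges span $u$, so $\lambda(X\setminus\{u\})\le1$. Hence $X=\{u,z\}$, and $X$ is a parallel pair. If $u$ is a spoke, this is impossible because $z$ is zero on the row of the hub. If $u$ is on the rim, then $u$ and $z$ are already parallel in $A$, a contradiction. \qed
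\end{proof}

\subsection{Finding a Fractional Grid}
We start with regular matrices. Without fractional grids, every large grid contains a column of the finest scale.

\begin{lemma}\label{lem:regular}
For all $\varphi$ and $h$ there is $k$ with the following property. Let $A$ be connected and regular, with $\fr(A)\le\varphi$ and no fractional grid of order $h$ as a minor. If the columns in a set $X$ have a $k\times k$ grid minor, then there is $f\in X$ such that all scales of $A$ are integer multiples of $\sigma_f$.
\end{lemma}
\begin{proof}
Let $H=H_1=H(22\varphi^4+5,h)$. Obtain $H_{j+1}$ from $H$ by replacing each edge $uv$ with a copy of $H_j$ in which $u$ and $v$ are adjacent. These graphs are planar and $2$-connected.

Every colouring of the edges of $H_j$ with $j$ colours has a monochromatic $H$-minor. Indeed, if every copy of $H_{j-1}$ has an edge of the first colour, we reduce each copy to that edge. Otherwise we use induction in a copy that misses this colour.

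Choose $k$ so that the $k\times k$ grid has an $H_{\varphi^2}$-minor, and colour the columns by their scales. We obtain an $H$-minor on a set $U\subseteq X$ whose columns all have the same scale, say $1$.

Suppose that some column $e$ has $\sigma_e\notin\Z$. By Proposition~\ref{prop:tools}(b), we may replace $A$ by a connected minor on $U\cup\{e\}$ that has this $H$-minor. Lemma~\ref{lem:clean} gives a clean piece, and by Lemma~\ref{lem:wheel}, some circuit of $A^\circ$ contains $e$ and $f_1$. In $A^+$, contract the other elements of this circuit, and delete everything else except $e$ and $N_1$. Now $e$ joins the two terminals of $N_1$. Contract the terminals onto the ends of a corner edge of the grid, delete their other joining edges, and delete that corner edge. The result is an $h\times h$ grid with corner edge $e$. Since scales are inherited, it is a fractional grid, a contradiction. \qed
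\end{proof}

\begin{proof}[of Theorem~\ref{thm:nonreg}]
Suppose that $A$ has no fractional grid of order $h$ as a minor. Take $k$ from Lemma~\ref{lem:regular}, and let $H=H(22\varphi^4+5,k)$. If $\bw(A)$ is large enough, then $A$ has an $H$-minor by Proposition~\ref{prop:tools}(a). Pass to a minimal $3$-connected non-regular minor with an $H$-minor. By Lemmas~\ref{lem:extras} and~\ref{lem:clean}, it has five clean pieces. One of them avoids the four elements of a fixed $U_{2,4}$-minor. For this piece, $A^\circ$ is $3$-connected and non-regular by Lemma~\ref{lem:wheel}.

Orient the triangle $f_1,f_2,f_3$ cyclically. For a cocircuit vector of $A^\circ$, write its entry at $f_i$ as $y_i\sigma_{f_i}$, so that $y_1+y_2+y_3=0$. By Proposition~\ref{prop:tools}(c), some $U_{2,4}$-minor contains $f_1$ and $f_2$. Its two cocircuits through these elements give two different finite non-zero values of $y_1/y_2$, and at most one of them is $-1$. Hence $A^\circ$ has a cocircuit vector with $y_1,y_2,y_3\ne0$.

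We compare two connected regular minors of $A^+$. The first is the triangle together with $N_1,N_2,N_3$. If $\mu_i$ is the smallest scale in $N_i$, then Lemma~\ref{lem:regular} gives $\mu_1=\mu_2=\mu_3$.

For the second, contract the elements of $A^\circ$ outside the cocircuit, and delete the elements of the cocircuit other than $f_1,f_2,f_3$. This projects the span of $A^\circ$ to a line and sends the incidence vector of $f_i$ to $y_i$. We obtain the three networks connected in parallel, with the scales in $N_i$ multiplied by $|y_i|$. Now Lemma~\ref{lem:regular} gives $|y_1|\mu_1=|y_2|\mu_2=|y_3|\mu_3$.

Thus $y_1,y_2,y_3$ have the same non-zero absolute value and sum to zero, which is impossible. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:grid}]
Let $\Delta(A)\le\Delta$, and suppose that $A$ has no fractional grid of order $h$ as a minor. Components can be decomposed separately, so we assume that $A$ is connected and has at least three columns. Choose $w_0$ so that Theorem~\ref{thm:nonreg} holds with $\varphi=\Delta$ and $w=w_0$, and so that branch-width above $w_0$ forces the grid minor required in Lemma~\ref{lem:regular}.

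Fix a part $R$ of the tree of $2$-sums. Each element $t$ of $R$ stands for a set $E_t$ of columns: $t$ itself, or all columns beyond the basepoint $t$. These sets partition $E$. Represent $t$ by a vector spanning the line $\spn E_t\cap\spn(E\setminus E_t)$. Let $A_t$ be the connected matrix formed by $E_t$ and this additional vector, and let $\Lambda_t$ be the set of all ratios to $t$ in $A_t$. Reducing each $E_t$ along a circuit through $t$ shows:
\begin{equation}\label{eq:choice}
\text{for every choice of }\sigma_t\in\Lambda_t,\text{ the matrix with columns }\sigma_t\,t\text{ is a minor of }A.
\end{equation}

We claim that $R$ has a decomposition of width at most $w_1=w_0+1+\log_2\Delta$ in which every leaf is a singleton, or consists of elements $t$ with no exposed column in $E_t$. This is clear if $\bw(R)\le w_0+1$, so assume otherwise. Then $R$ is regular by Theorem~\ref{thm:nonreg}. Normalize the vectors $t$ so that they have equal scales in $R$, and so that the smallest number in $\bigcup_t\Lambda_t$ is $1$. The minor in~\eqref{eq:choice} then has the scales $\sigma_t$.

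\smallskip\noindent\emph{All sets $\Lambda_t$ consist of integers.}
Fix $t$, and note that $\bw(R\del t)>w_0$. Choose all scales as small as possible. Lemma~\ref{lem:regular}, applied to $E(R)\setminus\{t\}$, shows that some element other than $t$ has scale $1$. Now let $\sigma_t$ be any member of $\Lambda_t$ and apply the lemma again. The smallest scale is still $1$, so $\sigma_t\in\Z$.

\smallskip\noindent\emph{If $\Lambda_t=\{1\}$, then $E_t$ has no exposed column.}
First, $A_t$ is regular. Otherwise it has a $U_{2,4}$-minor on $t,v_1,v_2,v_3$. Contracting $v_j$ shows that $|\det(v_i,v_j)|=|\det(t,v_j)|$ for all $i\ne j$. After changing coordinates and signs, we get $t=(1,0)$ and $v_j=(\beta_j,1)$, with $|\beta_i-\beta_j|=1$ for all three pairs. This is impossible. So $A_t$ is regular, its scales are all equal, and all its ratios are $1$.

Let $\ve{g}$ be a circuit vector of $A$ whose support meets $E_t$. If the support lies in $E_t$, all its ratios are $1$. Otherwise $\ve{g}$ is composed of a circuit vector of $R$, which we scale to have entries $0,\pm1$, and of circuit vectors of the matrices $A_{t'}$ through $t'$. Its non-zero entries on $E_{t'}$ then have the form $\pm1/\rho$ with $\rho\in\Lambda_{t'}\subseteq\Z$, and those on $E_t$ are $\pm1$. So all ratios to columns of $E_t$ are integers.

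\smallskip\noindent\emph{The set $K=\{t\mid\Lambda_t\ne\{1\}\}$ has $\bw(R|K)\le w_0+1$.}
Give one element $f$ the scale $1$, and give every element of $K\setminus\{f\}$ a scale of at least $2$. By Lemma~\ref{lem:regular}, the set $K\setminus\{f\}$ has branch-width at most $w_0$.

\smallskip\noindent\emph{We have $\lambda_R(K)\le\log_2\Delta$.}
Give every element of $K$ a scale of at least $2$; all other scales are $1$. Extend a basis of $E(R)\setminus K$ to a basis $B$ of $R$. Extend $B\cap K$ to a basis of $K$, and then to a basis $B'$ of $R$. The set $B'\cap K$ contains $B\cap K$ and exactly $\lambda_R(K)$ further elements. So the determinants of $B'$ and $B$ in the minor~\eqref{eq:choice} differ by a factor of at least $2^{\lambda_R(K)}$. This factor is at most $\Delta$.

\smallskip
Now split $E(R)$ into $K$ and the leaf $E(R)\setminus K$, and decompose $K$ as in an optimal decomposition of $R|K$. For $X\subseteq K$ we have $\lambda_R(X)\le\lambda_{R|K}(X)+\lambda_R(K)$, which proves the claim.

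To combine the parts, root their tree. In the decomposition of each part, remove the basepoint leading to its parent, which increases the width by at most $1$. Then replace each remaining $t$ by $E_t$, which preserves $\lambda$. Starting at the root, refine each leaf $E_t$ that comes from a single basepoint by the decomposition of the corresponding child. This shows that $\fw(A)\le w_1+1$.

For the converse, a column that is exposed in a minor is exposed in $A$, so $\fw$ does not grow under taking minors. In a fractional grid, all columns except possibly the scaled one are exposed. The claim follows because grids have unbounded branch-width. \qed
\end{proof}

\section{Solving MILPs of Small Fractional Width}
The algorithm does not need to know which columns are exposed. It enforces integrality of a variable only after seeing it fractional at a vertex.

\begin{proof}[of Theorem~\ref{thm:alg}]
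Translate by an integer solution of $A\ve{x}=\ve{b}$, so that $\ve{b}=\ve{0}$. Replace $A$ by a tableau, whose entries are multiples of $1/\varphi!$ of absolute value at most $\varphi$. Let $w=\fw(A)$.

\smallskip\noindent\emph{Vertices.}
Let $\ve{x}$ be a vertex of the linear relaxation, possibly after fixing some variables to integers. The columns of its fractional coordinates are independent, so they extend to a basis $B$. Then $\ve{x}=\sum_{e\notin B}x_e\ve{g}^e$, where each $x_e$ is an integer and $\ve{g}^e$ is the fundamental circuit vector with $g^e_e=1$. Hence $\varphi!\,\ve{x}$ is integral, and every fractional coordinate of $\ve{x}$ is exposed.

\smallskip\noindent\emph{Proximity.}
We use the argument of Cook et al.~\cite{CGST}. Let $\ve{x}^*$ be an optimum of the linear relaxation and $\ve{y}$ an optimum of~\eqref{MILP}. Write $\ve{y}-\ve{x}^*=\sum_i\mu_i\ve{g}^i$ as a sign-compatible positive combination of at most $n$ integer circuit vectors, each with entries of absolute value at most $\varphi\cdot\varphi!$. Optimality of $\ve{x}^*$ gives $\ve{c}\ve{g}^i\ge0$. So $\ve{y}-\sum_i\lfloor\mu_i\rfloor\ve{g}^i$ is again an optimum of~\eqref{MILP}. We may therefore tighten the bounds to an integer box of side $\Oh(n\varphi\cdot\varphi!)$ around $\ve{x}^*$.

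\smallskip\noindent\emph{Decomposition.}
Let $J$ be a given set of exposed columns. We compute a decomposition of width at most $3w$ with at most one element of $J$ per leaf. This is trivial if $|J|\le1$. Otherwise, for $X\subseteq J$, put
\[\lambda_J(X)=\min\{\lambda(Y)\mid Y\subseteq E,\ Y\cap J=X\}.\]
This function is symmetric and submodular, can be evaluated by submodular minimization, and has branch-width at most $w$. The algorithm of Oum and Seymour~\cite{OS}, run with increasing width, finds a decomposition of $J$ into singletons of $\lambda_J$-width at most $w$. It takes $n^{\Oh(w+1)}$ steps and evaluations.

Replace each node $X$ by the unique inclusion-minimal minimizer $\hat X$, and replace the root by $E$. By submodularity, $\hat X$ lies in every minimizer for every superset of $X$. By symmetry, it then also avoids every minimizer for a set disjoint from $X$. So nested sets stay nested and disjoint sets stay disjoint. At a node with children $X_1$ and $X_2$, we first split $\hat X$ into $\hat X_1\cup\hat X_2$ and the remainder. The remainder avoids $J$ and becomes a leaf. All resulting sets have $\lambda\le3w$.

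\smallskip\noindent\emph{Dynamic programming.}
We now solve the problem in which only the variables in $J$ must be integral. If it is feasible, it has an optimum $\ve{x}$ with $\varphi!\,\ve{x}$ integral. For a node $X$, the vector $A_X\ve{x}_X$ lies in $\spn X\cap\spn(E\setminus X)$, so it is determined by at most $3w$ of its coordinates. Each coordinate is a multiple of $1/\varphi!^2$ in a known interval of length $(n\cdot\varphi!)^{\Oh(1)}$. We can thus list $(n\cdot\varphi!)^{\Oh(w+1)}$ candidates $\ve{v}$ for each node.

At a leaf $X$, we minimize $\ve{c}_X\ve{x}_X$ subject to $A_X\ve{x}_X=\ve{v}$ and the bounds, for each candidate $\ve{v}$. This is a linear program for each value of the at most one integer variable. At an inner node, we take the cheapest pair of solutions for the children whose vectors sum to $\ve{v}$. The entry for $\ve{v}=\ve{0}$ at the root is a feasible solution of cost at most $\ve{c}\ve{x}$, so it is optimal.

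\smallskip\noindent\emph{Choosing $J$.}
Start with $J=\emptyset$ and solve the problem for $J$. If it is infeasible, so is~\eqref{MILP}. Otherwise fix the variables in $J$ at their optimal values, and compute an optimal vertex of the remaining linear program. If this vertex is integral on $I$, it solves~\eqref{MILP}. If not, a fractional coordinate in $I$ is exposed; add it to $J$ and repeat. There are at most $n+1$ rounds. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
If $\CA$ contains no fractional grid of some order, then $\fw$ is bounded on $\CA$ by Theorem~\ref{thm:grid}. Since $\fr(A)\le\Delta(A)$, Theorem~\ref{thm:alg} gives a polynomial algorithm.

Otherwise, $\CA$ contains fractional grids of every order. Their multipliers are ratios, so a single multiplier $\alpha$ occurs for arbitrarily large orders. Let $G$ be a planar graph with a distinguished non-loop edge $e$. Draw $G$ with $e$ on the outer face, and approximate the drawing in a fine grid with $e$ as a corner edge. This shows that $\CA$ contains the $\alpha$-network of $G$ with scaled column $e$. Lemma~\ref{lem:hard} now gives hardness. \qed
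\end{proof}

\section{Hardness Results}
Both reductions use one observation: a fractional amount of flow, however small, keeps an integral unit off an arc of capacity $1$.

\subsection{Networks with One Fractional Column}
\begin{proof}[of Lemma~\ref{lem:hard}]
Consider the following selection problem. There are groups $1,\dots,m$, each with some options. Each option has a list of slots, and each slot belongs to a resource. Each resource $c$ has a requirement $s_c\in\Z_{\ge0}$. We must choose one option per group, so that every resource $c$ has at least $s_c$ slots outside the chosen options.

We encode this by an $\alpha$-network. Take vertices $v_0,\dots,v_m$ and a vertex for each resource. Resource $c$ has supply $s_c$, and $v_m$ has demand $\sum_cs_c$. The arcs are as follows.
\begin{itemize}
\item An option of group $i$ with $r$ slots is a directed path $v_{i-1},a_1,b_1,\dots,a_r,b_r,v_i$ with new inner vertices. Its arcs are continuous, with bounds $[0,1]$.
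\item If slot $j$ of this option belongs to $c$, there are integer arcs $(c,a_j)$ and $(b_j,v_i)$ with bounds $[0,1]$.
\item The \emph{spine} consists of integer arcs $(v_{i-1},v_i)$ with bounds $[0,\lfloor\alpha\rfloor+\sum_cs_c]$.
\item The scaled arc is $(v_m,v_0)$. Its variable is fixed to $1$, so it carries $\alpha$ units.
\end{itemize}
We may assume that every resource has a slot. The unscaled arcs then form a connected graph, so the data are integral.

Given a valid selection, send $\alpha-\lfloor\alpha\rfloor$ units along the chosen paths and $\lfloor\alpha\rfloor$ units along the spine. Send each unit of supply through its own slot outside the chosen options, along $c,a_j,b_j,v_i$, and then along the spine. This flow is feasible.

Conversely, take a feasible flow. By conservation, all arcs of one option path have the same fractional part. By induction on $i$, the fractional parts of the paths of group $i$ sum to $\alpha$ modulo $1$. So in each group we can choose a path with a non-zero fractional part. On this path, the arc entering $a_j$ has positive flow, and the arc leaving $a_j$ has flow at most $1$. Hence the integer arc $(c,a_j)$ carries nothing. Every other slot takes at most one unit, so the selection is valid.

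For {\sf NP}-hardness we reduce from \textsc{Planar Monotone 3-SAT}~\cite{BK}. An instance comes with a plane drawing in which the variables lie on a line, the all-positive clauses lie above it, and the all-negative clauses lie below it. The groups are the variables, and the resources are the clauses, with $s_c=1$. The two options of a variable list its positive and its negative occurrences, in the order of the drawing. Choosing an option makes the corresponding literal false, so valid selections are exactly the satisfying assignments.

Draw the two paths of each variable above and below the line, with the spine arc and the arcs $(b_j,v_i)$ between them. Draw $(v_m,v_0)$ around the outside. The network is planar, and all its numbers are polynomially bounded.

For {\sf W}[1]-hardness we reduce from \textsc{Unary Bin Packing}, parameterized by the number $k$ of bins~\cite{JKMS}. The groups are the items, and the resources are the bins. An item of size $r$ has $k$ options, and the $j$-th has $r$ slots belonging to bin $j$. The requirement of each bin is the total size of all items minus its capacity, which we may assume to be non-negative. Valid selections are exactly the packings. Without the $k$ bin vertices and $v_0$, the graph has treewidth at most $3$. Hence $\fw(A)\le\bw(A)=\Oh(k)$. \qed
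\end{proof}

\subsection{The Limits of the Classification}
\begin{remark}
Theorems~\ref{thm:alg} and~\ref{thm:nonreg} need only bounded fractionality, but Theorem~\ref{thm:grid} does need bounded subdeterminants. Take a large grid of scale $1$, and join a new vertex to its top row by edges of scale $2$. The fractionality is $2$. The new edges are exposed and are highly linked through the grid, so the fractional width is large. However, in a fractional grid minor all edges but one would have to be new. The new edges share a vertex, so there is no large fractional grid minor. We leave open the classification of minor-closed classes that have bounded fractionality but unbounded subdeterminants.
\end{remark}

\end{document}
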